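# THE SINKHORN-KNOPP RANKING AS A FUNCTION OF THE DAMPING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Web pages can be ranked by the diagonal factors that make $G+\gamma ee^T$ doubly stochastic, where $G$ is the connectivity matrix and $\gamma>0$ is a damping parameter. We determine how these factors can depend on $\gamma$. For every nonnegative $G$ the suitably normalised factors extend holomorphically to the half-plane $\operatorname{Re}\gamma>0$ and have positive real part there. Conversely, every finite family of such functions that are real on the positive axis is a limit of factors of undirected graphs, up to the units in which $\gamma$ and the factors are measured.

We deduce the exact supremum, over nonnegative matrices of all sizes, of the margin by which two pages can change places $N$ times as $\gamma$ crosses a given interval. We also give a formula, independent of $G$, that recovers all the factors on a fixed interval to relative accuracy $\delta$ from their values at $O(\log(1/\delta))$ points. If no margin is required, two pages of an $n$-page graph of bounded degree can change places $2^{\Omega(n)}$ times in the range $.01\le n\gamma\le1$, and it is NP-hard to decide whether they change places at all.

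**Key words.** Matrix balancing, Sinkhorn-Knopp algorithm, PageRank, positive real function, Zolotarev number.

**AMS subject classifications.** 15B51, 30E10, 65F35, 68Q17.

## 1. Introduction.

A ranking computed from the links of a network usually depends on a number that is not part of the network. In PageRank this is the damping factor. In the method of Knight [14], which orders pages by the factors that balance $G+\gamma ee^T$, it is the constant $\gamma$. Here $G$ is the $n\times n$ connectivity matrix and $e$ is a vector of ones. The perturbation guarantees that the Sinkhorn-Knopp (SK) algorithm converges, and on the strength of experiments and partial estimates Knight recommends

$$.01\le n\gamma\le 1. \tag{1.1}$$

This leaves two orders of magnitude to the user, who will want to know how much of the resulting order is due to the graph and how much to the choice of $\gamma$.

For PageRank such questions can be studied through a resolvent. The balancing factors solve a nonlinear system, and no comparable formula is available. We show that their possible dependence on $\gamma$ can nevertheless be described completely, up to scale and passage to limits. After reviewing earlier work in §2, we prove in §3 that every normalised factor maps the right half-plane holomorphically into itself. In §4 we show that this, with reality on the positive axis, is the only constraint that survives in the limit.

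Worst-case questions about all networks thereby become extremal problems of function theory. We treat two of them in §5: how far two pages can repeatedly overtake each other, and how many runs of the SK algorithm determine the factors for every $\gamma$ in an interval. The answers do not involve $n$. In §6 we show that the exact order, in which arbitrarily small leads count, can be far more complicated than it is for PageRank.

## 2. Damping and ranking.

We write $\mathcal D(x)=\operatorname{diag}(x)$ and $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. The factors exist by the following result [18].

THEOREM 2.1. *(Sinkhorn) Let $A$ be a positive matrix and let $p,q$ be positive vectors of the appropriate lengths with equal sums. There are positive vectors $r,c$ such that $\mathcal D(r)A\mathcal D(c)$ has row sums $p$ and column sums $q$. They are unique up to the substitution $(r,c)\mapsto(\lambda r,c/\lambda)$.*

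We apply this to $A=G+\gamma ee^T$ with $G\ge0$, and fix the free scalar by requiring

$$e^Tr=e^Tc. \tag{2.1}$$

The resulting vectors are denoted $r(\gamma)$ and $c(\gamma)$. Except in §3, $G$ is square and $p=q=e$. If $g_{ij}=1$ records a link from page $j$ to page $i$, then $1/r_i$ is the authority score of page $i$ and $1/c_i$ is its hub score. The normalisation has no effect on either order. Transposing $G$ exchanges the two scores, so we state our results on ranking for $r$.

Pages $a$ and $b$ undergo $N$ *reversals* on an interval if it contains points $\gamma_0<\dots<\gamma_N$ at which $\log(r_a/r_b)$ is nonzero and alternates in sign. The reversals have *margin* $\delta$ if $|\log(r_a/r_b)|\ge\delta$ at all these points.

The corresponding questions for PageRank have a considerable literature. Boldi, Santini and Vigna [3] study its derivatives and power series in the damping factor $\alpha$. Son et al. [19] observe reversals in web data, and Bressan and Peserico [5] construct graphs on which small changes in $\alpha$ put the leading pages in every possible order. Since the PageRank vector is a multiple of $(I-\alpha P)^{-1}e$ for a stochastic matrix $P$, the order of two pages is the sign of a polynomial of degree less than $n$. There are therefore at most $n-1$ reversals, and for rational data they can be located in polynomial time.

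For balancing, attention has centred on the cost of solving a single problem. Knight [14] identifies the asymptotic rate of the SK algorithm, He [12] gives a global bound in terms of the same singular value, and Cohen et al. [8] give fast second order methods. Experiments on the effect of the perturbation appear in [4, 14]. We know of no earlier description of the functions $r_i(\gamma)$.

The closest analytical work comes from random matrix theory. Ajanki, Erdős and Krüger [1] study a quadratic vector equation with a complex spectral parameter, and note that it becomes the balancing equation when the parameter vanishes. Our Lemma 3.1 is known in that setting [1, 13], and Lemma 3.2 is a form of their bound on the norm of the associated stability operator. We prove both for completeness. The spectral parameter is not $\gamma$, however. The two are related through the unknown solution, and we have to show that this relation can be inverted on the whole half-plane.

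A holomorphic map $\varphi:\mathbb H\to\mathbb H$ that is real on $(0,\infty)$ is called *positive real*, a term from Brune's work on electrical impedances [6]. We denote the class by $\mathcal P$. It is closed under taking reciprocals. We will need the following form of the Herglotz representation [7].

THEOREM 2.2. *(Herglotz-Cauer) For each $\varphi\in\mathcal P$ there is a finite nonzero positive measure $\mu$ on $[0,\infty]$ such that*

$$\varphi(z)=\int\frac{(1+\beta)z}{z^2+\beta}\,d\mu(\beta),$$

*where the integrand is $z$ at $\beta=\infty$.*

## 3. Complex damping parameters.

In this section $G$ may be rectangular, and $p,q$ are any positive vectors with a common sum $\Omega$. Put

$$S=\begin{bmatrix}0&G\\G^T&0\end{bmatrix},\qquad x=\begin{bmatrix}r\\c\end{bmatrix},\qquad b=\begin{bmatrix}p\\q\end{bmatrix}.$$

Because of (2.1), the perturbation adds the same number $t=\gamma e^Tr$ to every component of $Sx$. The balancing equations become

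$$x_v\,\bigl(t+(Sx)_v\bigr)=b_v\quad\text{for all }v. \tag{3.1}$$

We begin by treating $t$ as an independent variable.

LEMMA 3.1. *Let $S$ be symmetric and nonnegative and let $b>0$. For each $t>0$, (3.1) has a unique positive solution $x(t)$. Its components extend to functions in $\mathcal P$ that satisfy (3.1) throughout $\mathbb H$.*

*Proof.* Consider the map with components $b_v/(t+(Sx)_v)$. For $t>0$ it preserves the set $0<x\le b/t$, which contains every positive solution. In the coordinates $\log x_v$, its Jacobian has absolute row sums $(Sx)_v/(t+(Sx)_v)$. These are bounded away from one on this set, so the map is a contraction in the maximum norm.

Now iterate the map from $b/t$ with $t\in\mathbb H$. The components of the iterates are holomorphic, lie in $\mathbb H$, and have modulus at most $b_v/\operatorname{Re}t$. They converge for real $t$, hence locally uniformly in $\mathbb H$ by Vitali's theorem. The limit satisfies (3.1), and $\operatorname{Re}(t+(Sx)_v)\ge\operatorname{Re}t$ shows that $x_v\in\mathbb H$. □

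Summing the row equations and the column equations in (3.1) gives

$$t\,e^Tr+r^TGc=\Omega=t\,e^Tc+r^TGc.$$

Thus for every $t>0$ the vector $x(t)$ satisfies (2.1) and gives the factors for $\gamma=t/e^Tr$. If we define

$$w(t)=\frac{t\,e^Tx(t)}{2\Omega},$$

the relation between the parameters is

$$t^2=\gamma\,\Omega\,w(t). \tag{3.2}$$

By Theorem 2.1, the continuous map $t\mapsto\gamma$ is a bijection of $(0,\infty)$. It is increasing, since $w(t)\le1$ forces $\gamma\ge t^2/\Omega$.

LEMMA 3.2. *For all $t\in\mathbb H$, $|1-w(t)|<1$.*

*Proof.* Summing (3.1) gives $1-w=x^TSx/(2\Omega)$. Let $a=\operatorname{Re}x>0$. Taking real parts in $b_u/x_u=t+(Sx)_u$, we find

$$\frac{b_ua_u}{|x_u|^2}=\operatorname{Re}t+(Sa)_u>(Sa)_u.$$

Also $2|x_u||x_v|\le|x_u|^2a_v/a_u+|x_v|^2a_u/a_v$. As $S$ is symmetric,

$$|x^TSx|\le\sum_{u,v}s_{uv}|x_u||x_v|\le\sum_u\frac{|x_u|^2}{a_u}(Sa)_u<\sum_ub_u=2\Omega.\qquad\square$$

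In particular $w$ takes its values in $\mathbb H$. When we take square roots in (3.2), $w$ and $\gamma$ each contribute less than $\pi/4$ to the argument of $t$, and this is what allows us to solve for $t$.

THEOREM 3.3. *Let $G$ be any nonnegative matrix and let $p,q$ be positive vectors with equal sums. Then every component of $r(\gamma)$ and $c(\gamma)$, normalised by (2.1), extends to a function in $\mathcal P$. For all $\gamma\in\mathbb H$ the matrix $\mathcal D(r)(G+\gamma ee^T)\mathcal D(c)$ has row sums $p$ and column sums $q$.*

*Proof.* Using principal square roots, define

$$\Phi_\gamma(t)=\sqrt{\gamma\Omega}\,\sqrt{w(t)},\qquad \gamma,t\in\mathbb H.$$

By Lemma 3.2 this is holomorphic in both variables, lies in $\mathbb H$, and has modulus at most $\sqrt{2\Omega|\gamma|}$. Hence the functions

$$t_0(\gamma)=1,\qquad t_{k+1}(\gamma)=\Phi_\gamma(t_k(\gamma))$$

form a locally bounded sequence of holomorphic maps from $\mathbb H$ to $\mathbb H$.

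Suppose that $\gamma>0$. By (3.2), $\Phi_\gamma$ fixes the point $\gamma e^Tr(\gamma)\in\mathbb H$. Being bounded, $\Phi_\gamma$ is not an automorphism of $\mathbb H$, so by the Schwarz lemma its iterates converge to that point.

Vitali's theorem now shows that $t_k$ converges locally uniformly in $\mathbb H$ to a holomorphic function $t(\gamma)$. Its real part is nonnegative, and is positive on the real axis, so it is positive everywhere by the minimum principle. Therefore $x(t(\gamma))$ is defined on $\mathbb H$ and has components in $\mathcal P$. It agrees with the factors for $\gamma>0$, and the equations for the row and column sums extend by the identity theorem. □

A perturbation $\gamma uv^T$ with $u,v>0$ reduces to this case on replacing $G$ by $\mathcal D(u)^{-1}G\mathcal D(v)^{-1}$.

As a first consequence, the Schwarz-Pick inequality $|\varphi'(z)|\le\operatorname{Re}\varphi(z)/\operatorname{Re}z$ gives

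$$\left|\frac{d\log r_i}{d\log\gamma}\right|\le1\qquad(\gamma>0). \tag{3.3}$$

So on any graph, a page that leads another by a factor $\lambda$ stays ahead when $\gamma$ changes by a factor less than $\sqrt\lambda$.

## 4. The functions that arise as scores.

One might expect the scores of a graph to be very special members of $\mathcal P$, or the scores of different pages to be related. Neither is the case in the limit, even for a forest together with a single clique.

For a symmetric nonnegative matrix $F$, let $x^F(t)$ be the solution of (3.1) with $S=F$ and $b=e$. If $G$ is symmetric then uniqueness in Lemma 3.1 gives $r=c=x^G(t)$. The clique serves to make $t$ proportional to $\gamma$.

LEMMA 4.1. *Let $G_d$ be the direct sum of $F$ and the adjacency matrix of the complete graph on $d+1$ vertices. For each index $i$ of $F$ and each $z>0$, the factors of $G_d$ satisfy $r_i(z/\sqrt d)\to x_i^F(z)$ as $d\to\infty$.*

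*Proof.* For fixed $t$ the two blocks of (3.1) are independent, and on the clique every component equals $2/(t+\sqrt{t^2+4d})$. The corresponding damping parameter $\gamma_d(t)$ therefore satisfies

$$\sqrt d\,\gamma_d(t)=\frac{t\sqrt d}{e^Tx^F(t)+2(d+1)/(t+\sqrt{t^2+4d})}\longrightarrow t.$$

The functions on the left are increasing bijections of $(0,\infty)$, so their inverses also converge pointwise to the identity. The result follows from the continuity of $x^F$. □

LEMMA 4.2. *Let $\psi(z)=\sum_l\alpha_lz/(z^2+\beta_l)$ be a finite sum with $\alpha_l,\beta_l>0$. Let $F_m$ be the adjacency matrix of the tree whose root has, for each $l$, $\lceil\alpha_lm\rceil$ children that carry $\lceil\beta_lm\rceil$ leaves apiece. Then for each $z>0$,*

$$\frac1{\sqrt m\;x^{F_m}_{\rm root}(\sqrt m\,z)}\longrightarrow z+\psi(z)\qquad(m\to\infty).$$

*Proof.* Put $y=\sqrt m\,x^{F_m}(\sqrt m\,z)$. Then $1/y_v=z+(F_my)_v/m$, and so $0<y_v\le1/z$. The contribution of the parent of $v$ to this equation tends to zero. Hence $1/y_v$ tends to $z$ at a leaf, to $z+\beta_l/z$ at a child of the $l$th kind, and to $z+\psi(z)$ at the root. □

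THEOREM 4.3. *Let $\varphi_1,\dots,\varphi_k\in\mathcal P$. There are adjacency matrices $G_m$ of undirected graphs and constants $\lambda_m,\nu_m>0$ such that the factors $r^{(m)}$ of $G_m$ satisfy*

$$\frac{\nu_m}{r^{(m)}_i(\lambda_mz)}\longrightarrow\varphi_i(z),\qquad1\le i\le k,$$

*locally uniformly in $\mathbb H$.*

*Proof.* By Theorem 3.3, the tuples $(\nu/r_i(\lambda z))_{i\le k}$ obtained from undirected graphs belong to $\mathcal P^k$. Let $\mathcal C$ be their closure in $\mathcal P^k$ under locally uniform convergence, which is a metrisable topology. The set $\mathcal C$ is invariant under positive rescaling of the variable and under multiplication by a common positive constant.

A sequence in $\mathcal P$ that is bounded at $z=1$ is locally bounded, by the Schwarz-Pick inequality. By Vitali's theorem it is therefore enough to check limits pointwise on $(0,\infty)$.

Lemma 4.1 shows that $(1/x^F_i)_{i\le k}\in\mathcal C$ for every undirected graph $F$ with at least $k$ vertices. Take for $F$ the union of $k$ trees from Lemma 4.2, with roots $1,\dots,k$. We obtain $(z+\psi_i)_{i\le k}\in\mathcal C$ for any nonempty sums $\psi_i$ of the stated form. Replacing $\psi_i$ by $M\psi_i$, dividing by $M$ and letting $M\to\infty$ gives $(\psi_i)_{i\le k}\in\mathcal C$.

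Finally, the integrand in Theorem 2.2 is continuous in $\beta\in[0,\infty]$, and $\mu$ is a weak limit of finitely supported measures on $(0,\infty)$. So each $\varphi_i$ is a limit of such sums. □

The graphs in this theorem grow without bound, and we do not control $\lambda_m$. If weighted links are allowed then $\lambda_m$ can be removed, because of the identity

$$r(\lambda G,\lambda\gamma)=\lambda^{-1/2}\,r(G,\gamma). \tag{4.1}$$

Taking $\varphi_1(z)=z$ shows that the constant in (3.3) cannot be reduced.

## 5. Reversals of rank.

Fix an interval of positive values of $\gamma$ whose endpoints have ratio $\kappa>1$. By (4.1) we may take it to be $[1,\kappa]$. For $N\ge1$ define

$$Z_N=\min_{z_1,\dots,z_N>0}\ \max_{1\le z\le\kappa}|B(z)|,\qquad B(z)=\prod_{j=1}^N\frac{z-z_j}{z+z_j}. \tag{5.1}$$

Every such $B$ has modulus less than one in $\mathbb H$, and its modulus tends to one at the boundary of $\mathbb H$, including $\infty$. The problem (5.1) is familiar from the choice of ADI parameters. Its solution is as follows [2, 20].

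THEOREM 5.1. *(Zolotarev) The minimum in (5.1) is attained at the distinct points $z_j=\kappa\operatorname{dn}((2j-1)\mathbf K/(2N))$ of $[1,\kappa]$, where $\operatorname{dn}$ and the complete elliptic integral $\mathbf K$ have modulus $\sqrt{1-\kappa^{-2}}$. The optimal $B$ takes the values $\pm Z_N$ alternately at $N+1$ points of $[1,\kappa]$, and*

$$Z_N\le2\exp\left(-\frac{\pi^2N}{2\log4\kappa}\right). \tag{5.2}$$

From now on $B$ is the optimal product. Comparison with such products is a standard device for bounded analytic functions [10]. Theorems 3.3 and 4.3 allow us to apply it to rankings without any loss.

THEOREM 5.2. *If two pages of a nonnegative matrix undergo $N$ reversals with margin $\delta$ on an interval whose endpoints have ratio $\kappa$, then*

$$\delta\le4\operatorname{artanh}Z_N.$$

*Every smaller margin is attained on the given interval by a positive multiple of the adjacency matrix of an undirected graph.*

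*Proof.* By Theorem 3.3, $f=\log r_a-\log r_b$ is holomorphic in $\mathbb H$ with $|\operatorname{Im}f|<\pi$. Hence $h=\tanh(f/4)$ satisfies $|h|<1$ in $\mathbb H$. Let $\gamma_0<\dots<\gamma_N$ be the points of alternation, and label the pages so that $h(\gamma_N)>0$.

Suppose that $\tanh(\delta/4)>Z_N$, and choose $\theta<1$ with $\theta\tanh(\delta/4)>Z_N$. At each $\gamma_j$ the function $B-\theta h$ has the sign of $-h$, so it has $N$ zeros between $\gamma_0$ and $\gamma_N$. It is negative at $\gamma_N$ and positive for large real $z$, since $B\to1$, and this gives one more zero.

On the other hand, $|B|>\theta$ on the circle $|(z-1)/(z+1)|=\varrho$ whenever $\varrho<1$ is close enough to one. By Rouché's theorem $B-\theta h$ has exactly $N$ zeros in $\mathbb H$, a contradiction.

For the converse, let $\varphi_1=(1+B)/(1-B)$ and $\varphi_2=1/\varphi_1$. Both belong to $\mathcal P$, and $\log(\varphi_1/\varphi_2)=4\operatorname{artanh}B$ takes the values $\pm4\operatorname{artanh}Z_N$ alternately at $N+1$ points. Now apply Theorem 4.3 and (4.1). □

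### 5.1. Computing the factors on a whole interval.

Theorem 3.3 also means that we need not commit ourselves to one value of $\gamma$. Suppose that we have balanced the matrix at the points $z_1,\dots,z_N$ of Theorem 5.1. For $\gamma\in[1,\kappa]$ set

$$\ell_j(\gamma)=\frac{2\gamma B(\gamma)}{B'(z_j)(\gamma^2-z_j^2)},\qquad\log\tilde r_i(\gamma)=\frac{\sum_j\ell_j(\gamma)\log r_i(z_j)}{\sum_j\ell_j(\gamma)}, \tag{5.3}$$

with values at the nodes defined by continuity. The same nodes and weights serve for every page of every graph.

THEOREM 5.3. *For every nonnegative $G$, every $i$ and every $\gamma\in[1,\kappa]$,*

$$|\log\tilde r_i(\gamma)-\log r_i(\gamma)|\le\frac\pi{\sqrt2}\,\frac{Z_N}{1-Z_N}.$$

*Any formula that approximates $\log r_i(\gamma)$ by a linear combination of its values at $N$ fixed positive nodes, with weights that are independent of $G$ and sum to one, has worst-case error at least $2Z_N$ over nonnegative matrices and $\gamma\in[1,\kappa]$.*

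*Proof.* By continuity we may assume that $\gamma$ is not a node. Put $u=(\zeta-\gamma)/(\zeta+\gamma)$, so that $du/u=2\gamma\,d\zeta/(\zeta^2-\gamma^2)$. Let $\langle\cdot\rangle_\varrho$ denote the mean over the circle $|u|=\varrho$, where $\varrho<1$ is large enough for the circle to enclose the nodes. For any $h$ holomorphic in $\mathbb H$, the residue theorem gives

$$h(\gamma)-\sum_j\ell_j(\gamma)h(z_j)=B(\gamma)\,\langle h/B\rangle_\varrho. \tag{5.4}$$

As $\varrho\to1$, $|B|\to1$ uniformly on the circle. Taking $h=1$ we get $|1-\sum_j\ell_j|\le Z_N$.

Now take $h=\log r_i-\log r_i(\gamma)$. By Theorem 3.3, $|\operatorname{Im}h|<\pi/2$. Since $\langle h^2\rangle_\varrho=h(\gamma)^2=0$, we have

$$\langle|h|^2\rangle_\varrho=2\langle(\operatorname{Im}h)^2\rangle_\varrho\le\pi^2/2.$$

So (5.4) and the Cauchy-Schwarz inequality give $|\sum_j\ell_jh(z_j)|\le\pi Z_N/\sqrt2$. Dividing by $\sum_j\ell_j$ proves the upper bound.

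For the lower bound, let $\hat B$ be the product in (5.1) formed from the given nodes, and let $\varphi=(1+\hat B)/(1-\hat B)\in\mathcal P$. Then $\log\varphi$ vanishes at the nodes, but has modulus at least $2\operatorname{artanh}Z_N\ge2Z_N$ at some point of $[1,\kappa]$. By Theorem 4.3 and (4.1), $-\log\varphi$ is a limit of functions $\log r_i$ up to additive constants. These constants do not affect the error, because the weights sum to one. □

For the range (1.1) we have $\kappa=100$, and (5.2) gives $Z_N\le2e^{-.8236N}$. Table 5.1 shows what the two theorems then guarantee. The last column assumes exact values at the nodes.

| $\delta$ | Reversals with margin $\delta$, at most | Nodes sufficient for error $\delta$ in (5.3) |
|---|---|---|
| $10^{-2}$ | 8 | 8 |
| $10^{-4}$ | 13 | 13 |
| $10^{-8}$ | 24 | 25 |

TABLE 5.1. *Bounds for $.01\le n\gamma\le1$, valid for every nonnegative matrix.*

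## 6. Reversals without a margin.

Theorem 5.2 leaves room for a great many reversals of very small margin. To produce them we make the balancing equations evaluate a polynomial. Arithmetic has been encoded in fixed point equations before [9], and the use of very small quantities to isolate the quadratic term of a smooth constraint appears in [15]. The difficulty here is that $G$ contains only zeros and ones, and every link transmits influence in both directions. We will represent a number by the difference between two nearly equal factors, and use symmetry to cancel all linear interactions between these differences.

A *program* has $R\ge3$ registers, all initially equal to one, and $L\ge1$ instructions. The first instruction loads an indeterminate $\xi$ into a register. Each later instruction overwrites a register with the sum, difference or product of two registers, not necessarily distinct. The final content of a designated register is a polynomial $f\in\mathbb Z[\xi]$.

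We first put the program in a uniform shape. Take a vector $z$ with positions indexed modulo $4R$, initially $z=e$. Positions $4h$ and $4h+1$ hold register $h$, while positions $4h+2$ and $4h+3$ hold one. An instruction that writes to register $i$ is carried out by the following simultaneous update.

1. For each $h$, positions $4h+2$ and $4h+3$ receive $z_{4h+2}z_{4h+3}$.
2. For $h\ne i$, each position $k\in\{4h,4h+1\}$ receives $z_kz_{k+2}$.
3. In the first instruction, each position $k\in\{4i,4i+1\}$ receives $\xi z_kz_{k+2}$. In a later instruction with operands in registers $p$ and $q$, it receives $z_{4p}z_{4q+1}$ or $z_{4p}z_{4p+2}\pm z_{4q+1}z_{4q+3}$, as appropriate.

At most twelve offsets between output and input positions occur in one update. Adding unused offsets if necessary, we can write the update as

$$z_k\leftarrow\sum_{\{d,d'\}\subset\Delta}(\tau+\xi\tau')\,z_{k+d}\,z_{k+d'}. \tag{6.1}$$

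Here $\Delta$ is a set of twelve residues depending only on the instruction, and the sum is over its 66 two-element subsets. The coefficients $\tau,\tau'\in\{-1,0,1\}$ depend on the instruction, on $k$ and on $\{d,d'\}$. After the first instruction $\tau'=0$.

We now build $G$. Let $K=L+K_0$, where $K_0$ is an absolute constant to be chosen. There is a *site* $v=(j,k)$ for each *layer* $j=0,\dots,K+L$ and each position $k$, and each site has two rows, $v^+$ and $v^-$.

A *plain cell* of type $\tau\in\{-1,0,1\}$ on three distinct sites $v_1,v_2,v_3$ is a set of eight columns. For each $\sigma\in\{\pm1\}^3$ it contains $1-\tau\sigma_1\sigma_2\sigma_3$ columns with ones in rows $v_1^{\sigma_1},v_2^{\sigma_2},v_3^{\sigma_3}$. Whatever the type, each of the six rows meets four of these columns. A *loaded cell* has in addition a *load row* of its own, with ones in just its eight columns.

For each $j\ge1$, each $k$ and each $\{d,d'\}\subset\Delta$, we place one plain and one loaded cell on the sites $(j,k)$, $(j-1,k+d)$, $(j-1,k+d')$. We call these the cells of layer $j$.

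- For $j\le K$ we use $\Delta=\{0,\dots,11\}$. The plain cells have type 1 and the loaded cells have type 0.
- For $j=K+l$ we use the data of instruction $l$ in (6.1). The plain cells have type $\tau$ and the loaded cells have type $\tau'$.

Each row $v^+$ of layer 0 is given one further column, which has no other nonzero entry. Finally we add zero rows and columns until the matrix is $n\times n$ and at least half of its rows are zero. Any $n$ larger than a suitable constant multiple of $RL$ is possible.

Each column of $G$ has at most four ones, and each nonzero row has between 8 and 1584. For the rest of the section $\gamma$ satisfies (1.1), and all implied constants are absolute and independent of $K_0$.

Put $s=t^2$ and $\rho=r/t$. Eliminating $c$ from (3.1) gives

$$\rho_i=T(\rho)_i:=\Bigl(s+\sum_j\frac{g_{ij}}{1+(G^T\rho)_j}\Bigr)^{-1}. \tag{6.2}$$

LEMMA 6.1. *We have $n\gamma/2\le s\le n\gamma$. On the nonzero rows, and for any choice of cell types, $T$ preserves the box $1/1585\le\rho_i\le1/4$ and is a contraction there with constant $1/2$ in the metric $\|\log\rho-\log\rho'\|_\infty$. Its fixed point in the box is the positive solution of (6.2).*

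*Proof.* The relation $t=\gamma e^Tr$ says that $\gamma e^T\rho=1$. Every $\rho_i$ is at most $1/s$, with equality on the zero rows. This gives the bounds on $s$, and in particular $s\le1$.

In the box $(G^T\rho)_j\le1$, so each nonzero term of the sum in (6.2) lies in $[1/2,1]$. Thus the box is preserved. In logarithmic coordinates the Jacobian is nonnegative, with row sums at most $\max_j(G^T\rho)_j/(1+(G^T\rho)_j)\le1/2$. The last assertion follows from uniqueness in Lemma 3.1. □

Write $\rho_{v^\pm}=m_v\pm y_v$, and let $Y_j$ be the largest $|y_v|$ in layer $j$, with $Y_{K+L+1}=0$. By Lemma 6.1, $Y_j\le1/8$. For a cell on $v,v',v''$, let $M=1+m_v+m_{v'}+m_{v''}$, increased by the value of $\rho$ on the load row if there is one.

LEMMA 6.2. *For any choice of types, each site $v$ outside layer 0 satisfies*

$$D_v\,y_v=\sum\tau\,Q\,y_{v'}y_{v''}, \tag{6.3}$$

*where sums are over the cells containing $v$, $\tau$ is the type of the cell, and*

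$$D_v=\frac1{m_v^2-y_v^2}-4\sum\int_0^\infty e^{-\lambda M}\,\frac{\sinh\lambda y_v}{y_v}\cosh\lambda y_{v'}\cosh\lambda y_{v''}\,d\lambda>0,$$

$$Q=4\int_0^\infty e^{-\lambda M}\cosh\lambda y_v\,\frac{\sinh\lambda y_{v'}}{y_{v'}}\,\frac{\sinh\lambda y_{v''}}{y_{v''}}\,d\lambda>0.$$

*(Quotients at $y=0$ are defined by continuity.) Moreover $Y_j\le Y_{j-1}^2$ for $j\ge1$.*

*Proof.* Subtracting the equations for $1/\rho_{v^+}$ and $1/\rho_{v^-}$ gives

$$\frac{-2y_v}{m_v^2-y_v^2}=\sum\ \sum_{\sigma}\frac{\sigma_1-\tau\sigma_2\sigma_3}{M+\sigma_1y_v+\sigma_2y_{v'}+\sigma_3y_{v''}}. \tag{6.4}$$

Every denominator on the right is at least one. Writing $1/a=\int_0^\infty e^{-\lambda a}d\lambda$ and summing over $\sigma$ yields (6.3).

Since $\cosh\lambda y\le e^{\lambda|y|}$ and $(\sinh\lambda y)/y\le\lambda e^{\lambda|y|}$, each integral in $D_v$ is at most one, and $Q\le8$. Suppose that $v$ lies in $\nu$ cells, so that $\nu\ge132$. Then $1/\rho_{v^\pm}\ge2\nu$, and

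$$D_v\ge4\nu^2-4\nu\ge8\nu. \tag{6.5}$$

Hence $|y_v|\le\max|y_{v'}y_{v''}|$, which gives $Y_j\le\max(Y_{j-1}^2,\,Y_jY_{j+1})$. As $Y_{j+1}<1$, we conclude that $Y_j\le Y_{j-1}^2$. □

The first $K$ layers therefore produce a very small number. For subtraction to work in the later layers, the coefficients in (6.3) must agree across each layer to a comparable accuracy. Let $G^\circ$ be the matrix obtained by changing to 0 the types of all cells in layers beyond $K$. Let $T^\circ$ be its map (6.2), for the same $s$, and let $\rho^\circ$ be the fixed point of $T^\circ$.

LEMMA 6.3. *In each layer, $\rho^\circ$ is constant on the rows $v^+$, on the rows $v^-$, and on the load rows. Beyond layer $K$ we have $y^\circ=0$. The value $\varepsilon$ of $y^\circ$ in layer $K$ satisfies*

$$0<|\varepsilon|\le8^{-2^K},\qquad\|\rho-\rho^\circ\|_\infty=O(\varepsilon^2).$$

*Proof.* In $G^\circ$, all sites of a layer lie in the same number of cells of each layer, kind and type. Sites beyond layer $K$ lie only in cells of type 0. So $T^\circ$ preserves the closed set of vectors in the box that have the first two stated properties, and its fixed point belongs to this set.

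Let $y_j^\circ$ be the value of $y^\circ$ in layer $j$. The upper bound on $|\varepsilon|$ follows from Lemma 6.2. If $y_j^\circ=0$ for some $1\le j\le K$, then (6.3) says that a positive multiple of $(y^\circ_{j-1})^2$ vanishes. Thus $\varepsilon=0$ would imply $y_0^\circ=0$. In layer 0, however, (6.4) has the additional term $1/(1+\rho^\circ_{v^+})>0$ on its right, while the left side and the contribution of each cell vanish if $y_0^\circ=0$. Hence $\varepsilon\ne0$.

Now compare $T(\rho^\circ)$ with $T^\circ(\rho^\circ)=\rho^\circ$. The type of a cell beyond layer $K+1$ has no effect, since $y^\circ$ vanishes on its three sites. In a cell of layer $K+1$ the denominators are $M+\sigma_2\varepsilon+\sigma_3\varepsilon$, where $\sigma_1$ is the sign belonging to the site in layer $K+1$. Summation over $\sigma_1$ shows that the type has no effect on the load row or on the rows of layer $K$. For the other two rows it changes the sum in (6.2) by

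$$\pm\tau\sum_{\sigma_2,\sigma_3}\frac{\sigma_2\sigma_3}{M+\sigma_2\varepsilon+\sigma_3\varepsilon}=O(\varepsilon^2).$$

Each row lies in a bounded number of cells, so $\|\log T(\rho^\circ)-\log\rho^\circ\|_\infty=O(\varepsilon^2)$. The contraction property in Lemma 6.1 completes the proof. □

Let $a$ and $b$ be the rows $v^+$ and $v^-$ of a site in the last layer whose position holds the output register.

LEMMA 6.4. *If $K_0$ is large enough, there is a continuous function $\xi(\gamma)$ on the range (1.1), less than $.675$ at the left endpoint and greater than $.679$ at the right, such that $r_a-r_b$ has the sign of $f(\xi(\gamma))$ whenever $|f(\xi(\gamma))|\ge1$.*

*Proof.* For $j>K$, let $M_j$ and $M_j'$ be the values of $M$ at $\rho^\circ$ for the plain and loaded cells of layer $j$. Let $\bar D_j$ be the value of $D_v$ in that layer when the $m$'s and the load rows are taken from $\rho^\circ$ and all $y$'s are set to zero. By Lemma 6.3 these numbers do not depend on the position. They lie between positive absolute constants, since the estimate (6.5) applies to $\bar D_j$ too. Define

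$$\theta_j=\frac8{M_j^3\bar D_j},\qquad\xi=\left(\frac{M_{K+1}}{M'_{K+1}}\right)^3.$$

The function $\xi$ is continuous, because $\rho^\circ$ depends continuously on $s$ and $s$ on $\gamma$.

The expressions for $D_v$ and $Q$ have bounded derivatives on the box of Lemma 6.1, and $Q=8/M^3$ when the $y$'s vanish. By Lemmas 6.2 and 6.3, $Y_j=O(|\varepsilon|)$ for $j\ge K$. So for $v$ in a layer $j>K$ we have $D_v=\bar D_j+O(|\varepsilon|)$, and for the cells of layer $j$, $Q$ is within $O(|\varepsilon|)$ of $8/M_j^3$ or $8/(M_j')^3$. The cells of layer $j+1$ contribute $O(Y_jY_{j+1})=O(|\varepsilon|Y_{j-1}^2)$ to (6.3). Since $\tau'=0$ beyond layer $K+1$, we obtain

$$y_{(j,k)}=\theta_j\sum_{\{d,d'\}}(\tau+\xi\tau')\,y_{(j-1,k+d)}\,y_{(j-1,k+d')}+O(|\varepsilon|Y_{j-1}^2).$$

Set $\varepsilon_0=\varepsilon$ and $\varepsilon_l=\theta_{K+l}\varepsilon_{l-1}^2$, so that $\varepsilon_l>0$ for $l\ge1$. Let $\tilde z^{(l)}_k=y_{(K+l,k)}/\varepsilon_l$. Then $\tilde z^{(0)}=e+O(|\varepsilon|)$, and $\tilde z^{(l)}$ is obtained from $\tilde z^{(l-1)}$ by (6.1) with an error $O(|\varepsilon|\,\|\tilde z^{(l-1)}\|_\infty^2)$.

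Let $z^{(l)}$ be the exact iterates of (6.1), and put

$$U_l=\max(1,\|z^{(l)}\|_\infty,\|\tilde z^{(l)}\|_\infty),\qquad E_l=\|z^{(l)}-\tilde z^{(l)}\|_\infty.$$

Since $0<\xi<1$, there is an absolute constant $C\ge2$ such that $U_0\le C$, $E_0\le C|\varepsilon|$ and

$$U_l\le CU_{l-1}^2,\qquad E_l\le CU_{l-1}E_{l-1}+C|\varepsilon|U_{l-1}^2.$$

With $V_l=C^{2^{l+1}}$, induction gives $CU_l\le V_l$ and $E_l\le|\varepsilon|V_l^2$. Thus

$$E_L\le8^{-2^{L+K_0}}\,C^{2^{L+2}}<1$$

for a suitable absolute $K_0$. At the output position $k$ we have $z_k^{(L)}=f(\xi)$ and $r_a-r_b=2t\varepsilon_L\tilde z^{(L)}_k$. This proves the assertion about signs.

It remains to estimate $\xi$ at the endpoints. Let $\eta=M'_{K+1}-M_{K+1}$, the value of $\rho^\circ$ on a load row of layer $K+1$. By (6.2), $1/9\le\eta\le1/4$ and $1/\eta=s+8/M'_{K+1}+O(\varepsilon^2)$. Therefore

$$\xi=\left(1-\frac\eta{M'_{K+1}}\right)^3=\left(\frac{7+s\eta}8\right)^3+O(\varepsilon^2).$$

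By Lemma 6.1, $s\eta\le1/400$ at the left endpoint and $s\eta\ge1/18$ at the right. The corresponding cubes are below $.671$ and above $.685$, and increasing $K_0$ makes the error term small enough. □

It is now a matter of choosing the program. Rapidly oscillating polynomials were used to encode satisfiability in one variable by Plaisted [17] and by Perrucci and Sabia [16], and the reduction below is of that kind.

THEOREM 6.5. *Call a square zero-one matrix sparse if it has at most four ones in each column and at most 1584 in each row.*

1. *There is an absolute constant $c>0$ such that, for all large $n$, some sparse $n\times n$ matrix has two pages that undergo at least $2^{cn}$ reversals in the range (1.1).*
2. *Two pages of a nonnegative $n\times n$ matrix undergo at most $4^n$ reversals on $(0,\infty)$.*
3. *It is NP-hard to decide whether two given pages of a sparse matrix undergo a reversal in the range (1.1).*

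*Proof.* A fixed number of instructions and registers suffices to compute $X=1000\xi-677$. By Lemma 6.4, $X$ passes continuously from below $-2$ to above $2$ as $\gamma$ crosses (1.1).

1. Apply $X\leftarrow X^2-2$ a total of $m$ times. The resulting polynomial sends $2\cos\phi$ to $2\cos2^m\phi$, so it takes the values $\pm2$ alternately at $2^m+1$ points of $[-2,2]$. The first values of $\gamma$ at which these points are reached occur in the same order, and Lemma 6.4 gives $2^m$ reversals. Here $R=O(1)$ and $L=O(m)$, so we may take $m$ proportional to $n$.

2. We may assume that $r_a-r_b$ is not identically zero. At a positive solution of (3.1), the Jacobian with respect to $x$ is $(I+\mathcal D(x)S\mathcal D(x))\mathcal D(x)^{-1}$. It is invertible because the nonnegative matrix $\mathcal D(x)S\mathcal D(x)$ has row sums $1-tx_v<1$. Nearby complex solutions therefore lie on the curve $x(t)$. Hence each positive zero of $x_a(t)-x_b(t)$ gives an isolated complex solution of $2n$ quadratic equations and one linear equation in $(x,t)$. By Bézout's theorem there are at most $4^n$ of these.

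3. We reduce from one-in-three satisfiability without negations, which is NP-complete [11]. Given $m'$ triples from $\{1,\dots,m\}$, the problem asks for signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$ whose sum on every triple is $-1$. Put $\Lambda=7(m+9m')$ and define

$$X_1=X,\qquad X_{j+1}=\Lambda(X_j^2-1),$$

$$\Psi=\sum_{j=1}^m(X_j^2-1)^2+\sum_{\{i,j,k\}}(X_i+X_j+X_k+1)^2,\qquad f=2-12\Psi,$$

where the second sum is over the given triples. A program for $f$, and hence the matrix $G$, can be constructed in polynomial time.

Suppose that $\Psi<1/4$ for some real $X$. Then each $X_j$ is within $1/2$ of its sign $\sigma_j$. On each triple $\sigma_i+\sigma_j+\sigma_k+1$ is an even integer of modulus less than two, so the signs form a solution. If there is no solution, it follows that $f\le-1$ everywhere, and $r_a<r_b$ throughout (1.1).

Conversely, let $\sigma$ be a solution. Put $X_m=\sigma_m$ and, working backwards, $X_j=\sigma_j\sqrt{1+X_{j+1}/\Lambda}$. Then $|X_j|\le2$ and $|X_j-\sigma_j|\le|X_j^2-1|\le2/\Lambda$. At $X=X_1$ we have $\Psi\le4(m+9m')/\Lambda^2\le1/12$, so $f\ge1$. At $X=0$ we have $\Psi\ge1$, so $f\le-10$. Both values of $X$ are attained in (1.1), and there is a reversal. □

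## 7. Concluding Remarks.

Up to scale and passage to limits, the curves traced by balancing scores as the damping varies are exactly the positive real functions. The resulting bounds need no assumption on size, degrees, connectivity or singular values. In the range (1.1), two pages cannot exchange a lead of $.01$ in the logarithm of their scores more than eight times, and thirteen exact balancings determine the logarithm of every score to within $10^{-4}$.

The exact order behaves quite differently. The greatest possible number of reversals is $2^{\Theta(n)}$, against at most $n-1$ for PageRank, and detecting a reversal is NP-hard. By Theorem 5.2, exponentially many reversals in the range (1.1) can only have a doubly exponentially small margin, so these examples are no obstacle to using the ranking in practice. They do show that a claim of independence from $\gamma$ should be made with a tolerance, and (5.3) provides a way to check such a claim.
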